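# Optimal Lebesgue constants of the orthogonal super greedy algorithm without extra iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the error of the orthogonal super greedy algorithm OSGA($s$) after exactly $n$ iterations with the best $n$-term approximation error, for dictionaries with restricted isometry constant at most $\delta$. We determine the optimal constant in this Lebesgue-type inequality, uniformly in $n$, as $s\to\infty$. It depends only on $\lambda=s^2(1-\delta)^3$ and has two phase transitions. It is infinite for $\lambda<2$ and equal to one for $\lambda>2.062\ldots$. In between, it converges to an explicit function of $\lambda$ that takes every value in $(1,\infty)$. Hence matching the best $n$-term approximation of every element requires a strictly stronger isometry condition than recovering every $n$-sparse element. As an application, we find the smallest residual threshold that stops orthogonal multi matching pursuit within $K$ iterations on noisy $K$-sparse signals.

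**Keywords:** Orthogonal super greedy algorithm; Restricted isometry property; Lebesgue-type inequality; Sharp constant; Compressed sensing

## 1 Introduction

Greedy algorithms build sparse approximations from a redundant family without searching through its subsets. The orthogonal super greedy algorithm (OSGA) of Liu and Temlyakov [1] selects $s$ elements in each iteration. In signal processing it is called orthogonal multi matching pursuit (OMMP) or generalized orthogonal matching pursuit [2].

Wei and Ye [3] proved that the error of OSGA after $An$ iterations is at most $C$ times the best $n$-term error, provided that the restricted isometry constant is at most $\delta^*$. They remarked that $A$, $C$ and $\delta^*$ can be traded against one another. We ask for the exact trade-off between $C$ and $\delta^*$ when no extra iteration is allowed, that is, when $A=1$. We answer this question for large $s$.

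In Sect. 2, we state the results and prove the Lebesgue-type inequality. In Sect. 3, we construct dictionaries showing that it is sharp for every $C\ge1$. In Sect. 4, we apply it to compressed sensing (CS).

## 2 Error performance of the OSGA without extra iterations

Let $H$ be a real Hilbert space and $\mathcal D=\{\phi_i\}$ a dictionary, that is, a family of unit vectors with dense span. Write $\sigma_n(f)$ for the distance from $f$ to the set of linear combinations of at most $n$ elements of $\mathcal D$. Following Candès and Tao [4], the constant $\delta_k$ of the restricted isometry property (RIP) is the least $\delta$ such that

$$(1-\delta)\sum a_i^2\le\Big\|\sum a_i\phi_i\Big\|^2\le(1+\delta)\sum a_i^2$$

whenever at most $k$ of the $a_i$ are nonzero.

> **Algorithm 1** OSGA($s$)
>
> Start with $r_0=f$ and $\Lambda_0=\emptyset$. Step $k=0,1,\dots$ is as follows.
>
> (1) Choose a set $I_{k+1}$ of $s$ indices such that $\mu_k:=\min_{i\in I_{k+1}}|\langle r_k,\phi_i\rangle|\ge\sup_{i\notin I_{k+1}}|\langle r_k,\phi_i\rangle|$.
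>
> (2) Put $\Lambda_{k+1}=\Lambda_k\cup I_{k+1}$ and $r_{k+1}=Q_{k+1}f$, where $Q_j$ is the orthogonal projection onto $\{\phi_i:i\in\Lambda_j\}^\perp$.

As usual, we assume that these choices exist. Our upper bounds hold however ties are broken.

We review what is known. For $s=1$, Lebesgue-type inequalities under the RIP are due to Zhang [5] and to Cohen, Dahmen, and DeVore [6]. The inequality of [3] is $\|r_{88n}\|\le8\sigma_n(f)$ under $\delta_{(88s+1)n}\le1/10$. Xu [7] showed that, for $s=12$, $n$ iterations recover every $n$-sparse signal if $\delta_{25n}\le1/10$. The result closest to ours is that of Wang, Kwon, Li, and Shim [8]. For $8\le s\le n$ it gives $\|r_n\|\le C\sigma_n(f)$ under $\delta_{7n}\le1/8$, with $C=49$ when $\delta_{7n}\le0.05$.

For larger isometry constants, Wen, Zhou, Li, and Tang [9] and Chen and Ge [10] proved recovery in $n$ iterations under $\delta_{sn+1}<(1+n/s)^{-1/2}$. This bound tends to zero as $n$ grows. The example showing its sharpness in [10] concerns failure of the first iteration, which later iterations may repair.

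Our answer involves the following function. Given $C\ge1$, define $\theta_*,\theta\in(0,\pi/2]$ and $S$ by

$$\theta_*=\arcsin(1/C),\qquad\theta+\sin\theta\cos\theta=\theta_*,\qquad S=\sin^2\theta. \tag{2.1}$$

Let $v_0$ be the root in $(1/\sqrt3,1)$ of

$$\Psi(v):=\frac1{4v}+\frac2{1+v}+\frac12\ln\frac{2Sv^2}{1-v^2}-\Big(\frac32+S+\frac1{2S}\Big), \tag{2.2}$$

and put

$$\Theta(C):=\frac{(1+3v_0)^4}{8v_0^2(1+v_0)^4}. \tag{2.3}$$

We check in Sect. 2.1 that $\Theta$ is continuous and decreases strictly from $\Theta(1)=2.062\ldots$ to $2$.

**Theorem 2.1** *Let $C\ge1$ and $\lambda>\Theta(C)$. There is $s_0=s_0(C,\lambda)$ such that, if $s\ge s_0$, $n\ge1$ and*

$$\delta_{(s+1)n}\le1-(\lambda/s^2)^{1/3}, \tag{2.4}$$

*then OSGA($s$) satisfies*

$$\|r_n\|\le C\sigma_n(f)\qquad\text{for every }f\in H.$$

**Theorem 2.2** *Let $C\ge1$ and $0<\lambda<\Theta(C)$. There is $c=c(C,\lambda)$ with the following property. For all large $s$ and all $n\ge cs^{1/3}$, some finite dictionary satisfying (2.4) and some $f$ give*

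$$\|r_n\|>C\sigma_n(f).$$

*If $\lambda<2$, one can arrange that $\sigma_n(f)=0<\|r_n\|$. In these examples the sets $I_1,\dots,I_n$ are uniquely determined.*

Let $L(s,\lambda)$ be the least $C$ such that $\|r_n\|\le C\sigma_n(f)$ for all $n$, all dictionaries satisfying (2.4), and all $f$. Sums of many elements of an orthonormal basis show that $L(s,\lambda)\ge1$. The two theorems therefore give the following.

**Corollary 2.1** *Fix $\lambda>0$ and let $s\to\infty$.*

1. *If $\lambda<2$, then $L(s,\lambda)=\infty$ for all large $s$.*
2. *If $2<\lambda\le\Theta(1)$, then $L(s,\lambda)\to\Theta^{-1}(\lambda)$. Also $L(s,2)\to\infty$.*
3. *If $\lambda>\Theta(1)$, then $L(s,\lambda)=1$ for all large $s$.*

So $A=C=1$ is possible, even with an isometry constant close to one. For $2<\lambda<\Theta(1)$, every $n$-sparse element is recovered in $n$ iterations, yet the best $n$-term error need not be reached for other elements. These statements are asymptotic in $s$, and we do not compute $s_0$.

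Section 2.1 contains the calculus behind $\Theta$. Section 2.2 gives two estimates along a run of the algorithm, and Sect. 2.3 proves Theorem 2.1.

### 2.1 Preliminary

Put

$$v_1=(1+2S)^{-1/2},\qquad z_1=\frac1{1-v_1^2}=1+\frac1{2S},\qquad w=\cot\theta,\qquad m_1=v_1z_1^2 .$$

Then $v_1\ge1/\sqrt3$ and

$$w^2=2z_1-3,\qquad 2m_1=2z_1^2-z_1-(1+v_1)^{-2}. \tag{2.5}$$

Define

$$J(v)=\frac{1+3v}{2\sqrt v\,(1+v)},\qquad\mathcal L(v)=\frac12\ln\frac{2Sv^2}{1-v^2}.$$

We have $\mathcal L(v_1)=0$, and direct computation gives

$$\Psi(v)=J(v)^2+(1+v)^{-2}+\mathcal L(v)-z_1(1+S), \tag{2.6}$$

$$J'(v)=-\frac{1+3v^2}{4v^{3/2}(1+v)^2},\qquad\big(\mathcal L(v)+(1+v)^{-2}\big)'=\frac{1+3v^2}{v(1-v)(1+v)^3}. \tag{2.7}$$

On $[1/\sqrt3,1)$,

$$\Psi'(v)=\frac1{v(1-v^2)}-\frac1{4v^2}-\frac2{(1+v)^2}>2.5-0.75-1>0.$$

Also $\Psi(v_1)<0$ and $\Psi(1-)=\infty$. Hence $v_0$ exists, is unique, and exceeds $v_1$. We write $J=J(v_0)$, so that $\Theta(C)=2J^4$.

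As $C$ increases from $1$ to $\infty$, $S$ decreases from $1$ to $0$, and $S+\frac1{2S}-\frac12\ln(2S)$ increases strictly to infinity. Thus $v_0$ increases continuously and strictly to $1$. By (2.7), $\Theta$ decreases strictly to $2J(1)^4=2$. For $C=1$ one finds $v_0\approx0.96980$.

Next we define a function $z(m)$ for $m\ge m_*:=Cz_1^{3/2}/\sqrt2$. It consists of two arcs that meet at $m_1$:

- Arc I: $m=v/(1-v^2)^2$ and $z=1/(1-v^2)$, for $v_1\le v<1$.
- Arc II: $m=z_1^{3/2}/(\sqrt2\sin\omega)$ and $z=z_1$, for $\theta\le\omega\le\theta_*$.

Arc II is a single point when $C=1$. Set

$$\rho=\frac3{2z},\qquad a=\frac{z^3}{2m^2},\qquad b=\sqrt{(1-\rho)(1-a)},\qquad B(m)=m_*b(m_*)+\int_{m_*}^mb .$$

We have $a=(1-v^2)/(2v^2)$ on arc I and $a=\sin^2\omega$ on arc II. So $\rho$ and $a$ are nonincreasing functions of $m$ with values in $(0,1]$, the function $b$ is nondecreasing, and $a(m_*)=C^{-2}$.

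**Lemma 2.1** *For all $m\ge m_*$ we have $2m-2B(m)\le4J\sqrt m-J^2$.*

*Proof* Let $j(m)=\sqrt m\,(1-b(m))$. On arc I, $b=(3v^2-1)/(2v)$, so $j=J(v)$, which decreases.

On arc II, $b=c\cos\omega$ with $c=w/\sqrt{2z_1}=\cos\theta/\sqrt{1+2S}$. The derivative $dj/d\omega$ has the sign of $c(1+\sin^2\omega)-\cos\omega$. This expression increases with $\omega$ and is nonnegative at $\omega=\theta$. Thus $j$ is nonincreasing in $m$ on both arcs.

The function $2m-2B(m)-4J\sqrt m+J^2$ has derivative $2(j(m)-J)/\sqrt m$. It is therefore largest at the point $v=v_0$ of arc I. Since $\Psi(v_0)=0$, it suffices to prove that on arc I

$$2m-2B(m)-4J(v)\sqrt m+J(v)^2=\Psi(v). \tag{2.8}$$

The derivative of the left side in $v$ is $(2J(v)-4\sqrt m)J'(v)$. This equals $\Psi'(v)$ by (2.6) and (2.7).

It remains to check (2.8) at $v_1$. On arc II we have $2mb=z_1w\cot\omega$ and $dm/m=-\cot\omega\,d\omega$. By (2.1),

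$$\int_\theta^{\theta_*}\cot^2\omega\,d\omega=w-\cot\theta_*-\sin\theta\cos\theta. \tag{2.9}$$

Hence $2m_1b(m_1)=z_1w^2$ and $2B(m_1)=z_1(w^2-\cos^2\theta)$. By (2.5), the left side of (2.8) at $v_1$ is

$$J(v_1)^2-2m_1+4m_1b(m_1)-2B(m_1)=J(v_1)^2+(1+v_1)^{-2}-z_1(1+S),$$

which is $\Psi(v_1)$. □

### 2.2 Reduction of the residual

In this subsection and the next, (2.4) holds and $\alpha:=(\lambda/s^2)^{1/3}$. Aiming at a contradiction, we assume that some $g=\sum_{i\in T}x_i\phi_i$, with $|T|\le n$ and all $x_i\neq0$, satisfies

$$\|r_n\|>C\|f-g\|. \tag{2.10}$$

Put $R_k=T\setminus\Lambda_k$, and say that step $k$ *finds* the indices in $R_k\setminus R_{k+1}$. Denote

$$E_k=\|r_k\|^2,\qquad D_k=\|Q_kg\|^2,\qquad M_k=\langle r_k,g\rangle,\qquad Y_k=E_k+D_k-C^{-2}E_n,$$

$$p_k=\|r_k-r_{k+1}\|,\qquad\tau_k=\|(Q_k-Q_{k+1})(f-g)\|.$$

The operators $Q_k-Q_{k+1}$ are mutually orthogonal projections. Since $\|Q_k(f-g)\|^2=E_k+D_k-2M_k$, the lower RIP bound on $T\cup\Lambda_k$ and (2.10) give

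$$\alpha\sum_{i\in R_k}x_i^2\le D_k\le Y_k<2M_k\quad(k\le n),\qquad Y_{k+1}+\tau_k^2<2M_{k+1}\quad(k<n). \tag{2.11}$$

In particular $M_n>0$, so $R_n\ne\emptyset$.

The upper RIP bound gives $\sum_i\langle u,\phi_i\rangle^2\le2\|u\|^2$ for sums of at most $(s+1)n$ terms. Applying this to $u=r_k-r_{k+1}$ and $i\in I_{k+1}$, we get

$$Y_k-Y_{k+1}\ge E_k-E_{k+1}=p_k^2\ge s\mu_k^2/2. \tag{2.12}$$

Finally, $M_k-M_{k+1}=p_k^2-\langle r_k-r_{k+1},f-g\rangle\ge p_k^2-p_k\tau_k$. Therefore

$$M_k\ge p_k\big(2\sqrt{M_{k+1}}-\tau_k\big). \tag{2.13}$$

The one-step bound (2.12) credits a selected inner product $\gamma$ with a gain of $\gamma^2/2$. For indices found at different steps, the next lemma improves this by a factor of almost four.

**Lemma 2.2** *Let $\varepsilon\in(0,1)$ and let $s$ be large in terms of $\varepsilon$. Suppose that $k_0<k_1<\dots<k_d<n$ and that step $k_l$ finds $i_l$ for $1\le l\le d$. Then*

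$$2(1-\varepsilon)^2\sum_{l=1}^d\langle r_{k_l},\phi_{i_l}\rangle^2\le E_{k_0}-E_n .$$

*Proof* Put $k_{d+1}=k_d+1$ and

$$u=\sum_{l=0}^d(-1)^l(r_{k_l}-r_{k_{l+1}}),\qquad\text{so that}\quad\|u\|^2=E_{k_0}-E_{k_d+1}.$$

We have $\langle r_k,\phi_{i_l}\rangle=0$ for $k>k_l$, and $|\langle r_k,\phi_{i_l}\rangle|\le\mu_k$ for $k<k_l$. Hence, by (2.12),

$$2|\langle r_{k_l},\phi_{i_l}\rangle|\le|\langle u,\phi_{i_l}\rangle|+2\sum_{j=0}^{l-1}\mu_{k_j}\le|\langle u,\phi_{i_l}\rangle|+2\sqrt{2d/s}\,\|u\|.$$

Taking $l_2$ norms over $l$ gives

$$2\sum_{l=1}^d\langle r_{k_l},\phi_{i_l}\rangle^2\le(1+2d/\sqrt s)^2(E_{k_0}-E_{k_d+1}). \tag{2.14}$$

To remove the dependence on $d$, let $N=\lceil s^{1/4}\rceil$. Mark $l=0$ and all $l$ in one residue class modulo $N$. Apply (2.14) to each maximal run of unmarked indices, with the preceding marked step in the role of $k_0$. The corresponding time intervals do not overlap, so the energy differences sum to at most $E_{k_0}-E_n$. Averaging over the $N$ residue classes yields

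$$2(1-1/N)\sum_{l=1}^d\langle r_{k_l},\phi_{i_l}\rangle^2\le(1+2N/\sqrt s)^2(E_{k_0}-E_n).$$

This proves the lemma for large $s$. □

The constant $J$ enters through the following estimate.

**Lemma 2.3** *Fix $k<n$ and $h>0$, and put $\underline M_j=\min_{k<i\le j}M_i$. Suppose that numbers $u_j,y_j\ge0$, $k<j<n$, satisfy, for each $j$,*

$$\sum_{l\ge j}u_l^2\le D_j,\qquad\sum_{l\ge j}y_l^2\le E_j-E_n,\qquad u_jy_j\ge h\underline M_j\ \text{ if }u_j\ne0 .$$

*Then*

$$\sqrt h\sum_ju_j\le J\big(2\sqrt{M_{k+1}}-\tau_k\big).$$

*Proof* Multiplying $f$, $g$, $u_j$ and $y_j$ by a common factor, we may assume that $\underline M_n=m_*$. Let $\rho_j,a_j,b_j$ be the values of $\rho,a,b$ at $\underline M_j$. With $z=z(\underline M_j)$, the weighted arithmetic–geometric mean inequality gives

$$\rho_ju_j^2+a_jy_j^2=2\Big(\frac34\cdot\frac{u_j^2}z+\frac14\cdot\frac{z^3y_j^2}{\underline M_j^2}\Big)\ge2u_j\sqrt{\frac{u_jy_j}{\underline M_j}}\ge2\sqrt h\,u_j .$$

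The sequences $\rho_j$ and $a_j$ are nondecreasing, and $a_n=C^{-2}$. Summation by parts and the two tail conditions give

$$\begin{aligned}2\sqrt h\sum_ju_j&\le\sum_{k<j<n}\big[\rho_j(D_j-D_{j+1})+a_j(E_j-E_{j+1})\big]+\rho_nD_n\\&=Y_{k+1}-\sum_{k<j<n}\big[(1-\rho_j)(D_j-D_{j+1})+(1-a_j)(E_j-E_{j+1})\big]\\&\qquad-\big[(1-\rho_n)D_n+(1-a_n)E_n\big].\end{aligned}$$

By the Cauchy–Schwarz inequality, $(M_j-M_{j+1})^2\le(D_j-D_{j+1})(E_j-E_{j+1})$ and $M_n^2\le D_nE_n$. So the $j$th bracket in the last sum is at least

$$2b_j|M_j-M_{j+1}|\ge2b_j(\underline M_j-\underline M_{j+1})\ge2B(\underline M_j)-2B(\underline M_{j+1}),$$

and the final bracket is at least $2b_nM_n\ge2B(m_*)$. Using (2.11) and Lemma 2.1, we conclude that

$$2\sqrt h\sum_ju_j\le2M_{k+1}-\tau_k^2-2B(M_{k+1})\le4J\sqrt{M_{k+1}}-J^2-\tau_k^2 .$$

Since $J^2+\tau_k^2\ge2J\tau_k$, the lemma follows. □

### 2.3 Lebesgue-type inequality for OSGA

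We now prove Theorem 2.1. Some steps may find no index, and we show that they are outweighed by the steps that find several.

Choose $\varepsilon\in(0,1/8)$ such that

$$\Big(\frac{\Theta(C)}{(1-4\varepsilon)^2\lambda}\Big)^{1/4}<1-2\varepsilon. \tag{2.15}$$

Below, $c_\varepsilon$ denotes constants depending only on $\varepsilon$. Note that $\alpha s=(\lambda s)^{1/3}\to\infty$.

Suppose that step $k<n$ finds exactly one index $i_k$, and put $\gamma_k=|\langle r_k,\phi_{i_k}\rangle|$. Call this step *heavy* if $|x_{i_k}|\gamma_k\ge(1-2\varepsilon)M_k$, and *fast* if $p_k^2>\varepsilon^2M_k/8$. Let $Z$ be the set of indices found in heavy or fast steps, and let $Z'=T\setminus Z$.

**Lemma 2.4** *If $s$ is large in terms of $C$ and $\lambda$, then for every $k<n$*

$$\mu_k\sum_{i\in Z\cap R_{k+1}}|x_i|\le(1-\varepsilon)\,p_k\big(2\sqrt{M_{k+1}}-\tau_k\big).$$

*Proof* The sum runs over the indices $i_j$ found in heavy or fast steps $j>k$. By (2.11), $\sqrt\alpha|x_{i_j}|\le\sqrt{Y_j}\le\sqrt{2M_j}$. We divide these steps into three groups.

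The first group consists of the fast steps. By (2.11) and (2.12), each satisfies $Y_{j+1}\le(1-\varepsilon^2/16)Y_j$. Summing a geometric series, their contribution to $\sum\sqrt\alpha|x_{i_j}|$ is at most $c_\varepsilon\sqrt{M_{k+1}}$.

The second group consists of the other steps with $j=k+1$ or $M_j<(1-\varepsilon)\underline M_{j-1}$. Along this group $M_j$ decreases geometrically, so it also contributes at most $c_\varepsilon\sqrt{M_{k+1}}$.

The remaining steps $j$ are heavy. For them put

$$u_{j-1}=\sqrt\alpha\,|x_{i_j}|,\qquad y_{j-1}=\sqrt2(1-\varepsilon)\gamma_j,$$

and let all other $u_l,y_l$ be zero. The tail conditions of Lemma 2.3 follow from (2.11) and Lemma 2.2. Moreover $u_{j-1}y_{j-1}\ge h\underline M_{j-1}$ with $h=(1-4\varepsilon)\sqrt{2\alpha}$. So Lemma 2.3 applies to the third group.

By (2.11), $2\sqrt{M_{k+1}}-\tau_k\ge(2-\sqrt2)\sqrt{M_{k+1}}$. Adding the three contributions and using (2.12), we get

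$$\mu_k\sum_{i\in Z\cap R_{k+1}}|x_i|\le\sqrt{\frac2{\alpha s}}\Big(\frac J{\sqrt h}+c_\varepsilon\Big)p_k\big(2\sqrt{M_{k+1}}-\tau_k\big).$$

The number $J\sqrt{2/(\alpha sh)}$ is the left side of (2.15), and $c_\varepsilon\sqrt{2/(\alpha s)}\le\varepsilon$ for large $s$. □

Call a step *poor* if it finds no index, or if it finds exactly one and is neither heavy nor fast. We claim that every poor step satisfies

$$\mu_k\sum_{i\in Z'\cap R_{k+1}}|x_i|\ge\varepsilon M_k. \tag{2.16}$$

We use $M_k=\sum_{i\in R_k}x_i\langle r_k,\phi_i\rangle$, where $|\langle r_k,\phi_i\rangle|\le\mu_k$ for $i\in R_{k+1}$.

If no index is found, Lemma 2.4 and (2.13) show that $Z\cap R_{k+1}$ contributes at most $(1-\varepsilon)M_k$. This gives (2.16).

If one index is found, it contributes less than $(1-2\varepsilon)M_k$. Since the step is not fast, $M_{k+1}\le M_k+p_k\sqrt{D_k}\le2M_k$. By Lemma 2.4, the set $Z\cap R_{k+1}$ contributes at most $2p_k\sqrt{M_{k+1}}\le\varepsilon M_k$. Again (2.16) follows.

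We count the poor steps with an integral, which takes the place of the dyadic grouping of coefficients in [5]. Define

$$F(\mu)=\sum_{i\in Z'}\big(4\mu|x_i|/\varepsilon-\alpha x_i^2\big)_+ .$$

Since $Z'\supset R_n\ne\emptyset$, the inverse $F^{-1}$ is defined and increasing on $(0,\infty)$. For a poor step, (2.16) and (2.11) give $F(\mu_k)\ge4M_k-D_k\ge Y_k$. Hence, by (2.12),

$$\int_{Y_{k+1}}^{Y_k}\frac{dy}{F^{-1}(y)^2}\ge\frac{Y_k-Y_{k+1}}{\mu_k^2}\ge\frac s2 .$$

On the other hand,

$$\int_0^\infty\frac{dy}{F^{-1}(y)^2}=\int_0^\infty\frac{F'(\mu)}{\mu^2}\,d\mu=\frac{16|Z'|}{\varepsilon^2\alpha}.$$

So there are at most $32|Z'|/(\varepsilon^2\alpha s)$ poor steps, which is at most $|Z'|/2$ for large $s$.

Exactly $|Z|$ steps are heavy or fast. Each step not yet counted finds at least two indices of $Z'\setminus R_n$, so there are at most $(|Z'|-1)/2$ of them. Altogether

$$n\le|Z|+\frac{|Z'|}2+\frac{|Z'|-1}2<|T|\le n .$$

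Thus (2.10) is impossible, and Theorem 2.1 is proved. □

## 3 Sharpness of the RIP bound

In this section we prove Theorem 2.2. In our examples the first step finds no index and every later step finds exactly one, so the lost step is never made up. Section 3.1 builds such a run from a continuous description of it. Section 3.2 chooses the description that corresponds to equality in Lemma 2.3.

Three classical devices are used: the difference matrix from lower bounds in convex optimization [11], a finite-dimensional case of Lance's theorem on triangular interpolation [12], and Kreĭn's minimal positive extension [13]. We prove what we need from each.

### 3.1 Construction of the dictionary

A *profile* consists of positive numbers $p_\pm,q_\pm$ and positive Lipschitz functions $p,q$ on an interval $[0,t_*]$, with $p$ strictly decreasing. Writing

$$M(t)=p_+q_++\int_t^{t_*}pq,\qquad z(t)=M(t)/p(t),$$

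we require that

$$\int_t^{t_*}z^2\le q_+^2+\int_t^{t_*}q^2\qquad(0\le t\le t_*). \tag{3.1}$$

With a profile we associate the numbers

$$\mathcal J=\frac{p_-\int_0^{t_*}z}{M(0)+p_-q_-},\qquad\nu^2=(p_--q_-)^2+\int_0^{t_*}(p-q)^2+(p_+-q_+)^2 .$$

**Proposition 3.1** *Fix a profile and $0<\lambda<2\mathcal J^4$. For all large $s$ there are $n=O(s^{1/3})$, a finite dictionary with $\delta_k\le1-(\lambda/s^2)^{1/3}$ for all $k$, and an element $f$ such that*

$$\|r_n\|=p_+,\qquad\sigma_n(f)\le\nu+o(1).$$

*If $\nu=0$, then $\sigma_n(f)=0$. The sets $I_1,\dots,I_n$ are uniquely determined, and $\mu_0,\dots,\mu_{n-1}>0$.*

*Proof* Let $\delta=1-(\lambda/s^2)^{1/3}$. For a small fixed $\varepsilon\in(0,1/2)$ put

$$h_0^2=\frac{2(1+2\varepsilon)(1-\delta)}{1-\varepsilon},\qquad n=\lfloor t_*/h_0\rfloor,\qquad h=t_*/n,\qquad\alpha=(1-\varepsilon)h^2/2 .$$

Then $\alpha/(1+2\varepsilon)\ge1-\delta$. Since $\lambda<2\mathcal J^4$, we can fix $\varepsilon$ so that

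$$\lim_{s\to\infty}sh^3<4(1-\varepsilon)\mathcal J^2. \tag{3.2}$$

All asymptotic notation refers to $s\to\infty$, and matrix errors are measured in the operator norm.

*Step 1. Prescribed inner products.* Define $\mathbf p=(p_0,\dots,p_n)$ by $p_0=p_-$, $p_n=p_+$ and $p_k=\sqrt h\,p(kh)$ for $0<k<n$. Define $\mathbf q$ in the same way. Put $M_k=\sum_{j\ge k}p_jq_j$, and for $1\le k\le n$ put

$$\gamma_k=\sqrt{h/2}\;p(kh),\qquad x_k=M_k/\gamma_k,\qquad u_k=hx_k/\sqrt2=\sqrt h\,\big(z(kh)+O(h)\big).$$

Let

$$\mu=\frac{M_0}{x_2+\dots+x_{n-1}}=(1+o(1))\frac{p_0h^{3/2}}{\sqrt2\,\mathcal J}. \tag{3.3}$$

In $\mathbb R^n$, set $c_0=\mu(e_2+\dots+e_{n-1})$, $c_k=\gamma_ke_k$ for $1\le k\le n$, and $c_{n+1}=0$. Then $c_k^Tx=M_k$.

Let $A$ be the matrix with rows $(c_j-c_{j+1})^T/p_j$, $0\le j\le n$. Then

$$Ax=\mathbf q,\qquad A_{jk}=0\ \text{ for }j>k,\qquad A=A_0+O(\sqrt h).$$

Here $A_0$ has rows $(e_j-e_{j+1})^T/\sqrt2$ for $0<j<n$, and its rows $0$ and $n$ vanish.

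*Step 2. A smooth triangular matrix.* We construct $W$, with rows $1,\dots,n$ and columns $0,\dots,n$, such that

$$W_{kj}=0\ \text{ for }k>j,\qquad W\mathbf q=u,\qquad\|W\|\le1+o(1), \tag{3.4}$$

$$\max_{k<n}\|(e_k-e_{k+1})^TW\|=O(h^{9/8}),\qquad\|AW\|=O(\sqrt h),\qquad\|WA\|=o(1). \tag{3.5}$$

Column $0$ will be zero, so we omit coordinate $0$ in this step.

By (3.1) and $q_+>0$, there is $\kappa=1+O(h)$ with $\sum_{l\ge k}u_l^2\le\kappa^2\sum_{l\ge k}q_l^2$ for all $k$. Consider the intervals

$$\mathcal I_k=\Big(\sum_{l>k}u_l^2,\ \sum_{l\ge k}u_l^2\Big),\qquad\mathcal I'_j=\Big(\kappa^2\sum_{l>j}q_l^2,\ \kappa^2\sum_{l\ge j}q_l^2\Big),$$

and put $(W_0)_{kj}=|\mathcal I_k\cap\mathcal I'_j|/(u_kq_j)$. This matrix is upper triangular and maps $\mathbf q$ to $u$. Also $W_0/\kappa$ is the matrix of inner products between two orthonormal systems of normalized indicator functions. So $\|W_0\|\le\kappa$.

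Let $\ell=\lceil h^{-3/4}\rceil$, and let $P_d$ be the upper triangular contraction on $\mathbb R^d$ given by

$$(P_dy)_k=\ell^{-1}\sum_{j=k}^{\min(k+\ell-1,d)}y_j .$$

Put

$$W_1=P_n^2\,W_0\,(P_{n-1}\oplus1),\qquad W=W_1+(u-W_1\mathbf q)e_n^T/q_n .$$

Since $q$ and $z$ are Lipschitz, the averaging changes $\mathbf q$ and $u$ by $O(\sqrt{\ell h})$ in norm. Thus $\|u-W_1\mathbf q\|=o(1)$, and (3.4) holds.

We have $(e_k-e_{k+1})^TP_n=(e_k-e_{k+\ell})^T/\ell$, where $e_j=0$ for $j>n$. Each row of $P_n$ has norm at most $\ell^{-1/2}$. So consecutive rows of $W_1$ differ by $O(\ell^{-3/2})$. Together with $u_k-u_{k+1}=O(h^{3/2})$, this gives the first bound in (3.5). The second follows because $\|A_0W\|=O(\sqrt n\,h^{9/8})$.

For the third bound, the $j$th coordinate of $(P_{n-1}\oplus1)A_0y$ is $(y_j-y_{\min(j+\ell,n)})/(\sqrt2\ell)$ for $j<n$, and zero for $j=n$. Hence $\|WA_0\|=\|W_1A_0\|=O(\ell^{-1/2})$.

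*Step 3. The Gram matrix.* Put $\eta=h^{1/4}$. Let $\Delta$ have rows $0,\dots,n$, columns $0,\dots,n-1$, diagonal entries $\sqrt{2-2\varepsilon},\eta,\dots,\eta$, and zeros elsewhere.

Let $G=\sqrt2\,W/h$. The matrix $AG$ is upper triangular and fixes $\mathbf q$, so the last row of $I-AG$ vanishes. Thus there is a unique $G'$ with $\Delta G'=I-AG$. It is upper triangular, $G'\mathbf q=0$, and $h\|G'\|=O(h^{1/4})$ by (3.5). Define

$$U=\begin{pmatrix}A&\Delta\end{pmatrix},\qquad V=\begin{pmatrix}G\\G'\end{pmatrix}.$$

By (3.4), (3.5) and $\|W\Delta\|=O(\eta)$,

$$UV=I,\qquad V\mathbf q=\begin{pmatrix}x\\0\end{pmatrix},\qquad\alpha\|V\|^2\le1-\varepsilon+o(1),\qquad\sqrt\alpha\,\|VU\|=o(1).$$

Let $\Pi$ be the orthogonal projection onto the range of $V$, and set

$$\Gamma=\alpha I+(U-\alpha V^T)^T(I-\alpha V^TV)^{-1}(U-\alpha V^T)+\varepsilon(I-\Pi).$$

Then $\Gamma\ge\alpha I$ and $\Gamma V=U^T$.

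The inverse in this formula is bounded, $\alpha V=o(1)$, and $\alpha V^TVU=o(1)$. So the middle term is $U^TU+o(1)$, and

$$\Gamma=\big(A_0^TA_0\oplus\operatorname{diag}(2-2\varepsilon,0,\dots,0)\big)+\varepsilon(I-\Pi)+o(1). \tag{3.6}$$

If $\|Vy\|=1$, then $\|y\|=\|UVy\|=O(1)$. By (3.5), consecutive coordinates of $Gy$ differ by $O(h^{1/8})$, while $\|Gy\|\le1$. Hence $\|Gy\|_\infty=o(1)$, uniformly in $y$. It follows that the first $n$ diagonal entries of $\Pi$ are uniformly $o(1)$.

Denote the columns of $\Gamma^{1/2}$ by $\varphi_1,\dots,\varphi_n,\psi_0,\dots,\psi_{n-1}$. Let $d_k=(A_0^TA_0)_{kk}$, so that $d_1=d_n=1/2$ and $d_k=1$ otherwise. Since $A_0^TA_0\le2\operatorname{diag}(d_k)$, we obtain from (3.6)

$$\|\varphi_k\|^2=d_k+\varepsilon+o(1),\qquad\Gamma\le\big(\operatorname{diag}(2d_k+\varepsilon)\oplus(2-\varepsilon)I\big)+o(1)I. \tag{3.7}$$

*Step 4. The dictionary.* Put $N_0=s$ and $N_k=s-1$ for $0<k<n$. For each $0\le k<n$, adjoin as an orthogonal summand the hyperplane of vectors in $\mathbb R^{N_k}$ whose coordinates sum to zero. Let $\zeta_{k,i}$ be the projection of $e_i$ onto this hyperplane. *Batch $k$* consists of the vectors

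$$\chi_{k,i}=N_k^{-1/2}\psi_k+\beta_k\zeta_{k,i},\qquad1\le i\le N_k,$$

where $\beta_k=1+o(1)$ is chosen to make them unit vectors. The dictionary consists of all batches and the vectors $\varphi_k/\|\varphi_k\|$.

An orthogonal change of coefficients within each batch turns the Gram matrix of $\{\varphi_k\}\cup\{\chi_{k,i}\}$ into $\Gamma\oplus\bigoplus_k\beta_k^2I$. By (3.7), for large $s$ the Gram matrix of the dictionary has its spectrum in

$$\big[\alpha/(1+2\varepsilon),\ 2-\varepsilon/2\big]\subset[1-\delta,1+\delta].$$

*Step 5. The run.* Let $\xi_0,\dots,\xi_n$ be the columns of $\Gamma^{1/2}V$. They are orthonormal, since $V^T\Gamma V=I$. Their inner products with the $\varphi_k$ and $\psi_k$ are the entries of $U$. By triangularity, $\xi_j$ is a combination of those $\varphi_k,\psi_k$ with $k\le j$.

Put $f=\sum_jp_j\xi_j$. Since $\sum_jq_j\xi_j=\sum_kx_k\varphi_k$,

$$\sigma_n(f)\le\|\mathbf p-\mathbf q\|=\nu+o(1),$$

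and $\sigma_n(f)=0$ if $\nu=0$.

Let $\tilde r_j=\sum_{i\ge j}p_i\xi_i$. By the definition of $A$, the vector $(\langle\tilde r_j,\varphi_k\rangle)_k$ equals $c_j$. The inner product of $\tilde r_j$ with an element of batch $k$ is zero for $k<j$, and equals $p_k\Delta_{kk}/\sqrt{N_k}$ for $k\ge j$. For large $s$ these last numbers decrease strictly with $k$.

We show by induction that $r_j=\tilde r_j$. By (3.2) and (3.3), $p_0\sqrt{(2-2\varepsilon)/s}>\mu$. Also $\|\varphi_k\|\ge1$ for $1<k<n$. So step $0$ selects exactly batch $0$.

For $0<j<n$, we have $\gamma_j/\|\varphi_j\|>\eta p_j/\sqrt{s-1}$, and $\tilde r_j$ is orthogonal to every other $\varphi_k$. So step $j$ selects exactly $\varphi_j/\|\varphi_j\|$ and batch $j$.

After step $j$, the selected elements are orthogonal to $\tilde r_{j+1}$, and their span contains $\xi_0,\dots,\xi_j$. Hence $r_{j+1}=\tilde r_{j+1}$. In particular $r_n=p_+\xi_n$. □

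### 3.2 The extremal profile

**Lemma 3.1** *For each $C>1$ there is a profile with $2\mathcal J^4=\Theta(C)$ and $p_+=C\nu$.*

*Proof* We use the notation of Sect. 2.1 and put $m_0=v_0/(1-v_0^2)^2$. Let $m$ decrease from $m_0$ to $m_*$, and define $t$, $p$ and $q$ as follows:

- On arc I: $p=vz$, $q=z$, and $dt=-dm/m$.
- On arc II: $p=\sqrt{z_1/2}\,/\sin\omega$, $q=z_1\cot\omega/w$, and $dt=w\,d\omega$.

These functions are positive and Lipschitz in $t$, and $p$ is strictly decreasing. On both arcs $pz=m$ and $pq\,dt=-dm$. Put

$$q_+^2=z_1^2\cot\theta_*/w,\qquad p_+=m_*/q_+,\qquad p_-=\sqrt{m_0},\qquad q_-=\sqrt{m_0}-J=\sqrt{m_0}\,b(m_0).$$

Then $M(t)=m$, and the function $z$ of the profile is the function $z$ of Sect. 2.1.

Arc II has duration $w\sin\theta\cos\theta=\cos^2\theta$. By (2.9) and direct integration,

$$q_+^2+\int_{\rm II}q^2=z_1^2\cos^2\theta=\int_{\rm II}z^2,\qquad(1-C^{-2})p_+^2+\int_{\rm II}p^2=\frac{z_1w^2}2. \tag{3.8}$$

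Since $q\le z$ on arc II and $q=z$ on arc I, the first identity gives (3.1).

On arc I we have $(p-q)^2=(1+v)^{-2}$ and $dt=-\frac{1+3v^2}{v(1-v^2)}\,dv$. Therefore

$$\int_{\rm I}(p-q)^2=\Big[\mathcal L(v)+\frac1{(1+v)^2}\Big]_{v_1}^{v_0},\qquad\int_{\rm I}z=\Big[\mathcal L(v)+\frac2{1-v^2}\Big]_{v_1}^{v_0}.$$

We also have $p_+q_++\int_{\rm II}pq=m_1$ and $z_1S=S+1/2$. Using (3.8), (2.5) and (2.6), we find

$$\nu^2-C^{-2}p_+^2=J^2+\int_{\rm I}(p-q)^2+\frac{z_1w^2}2+z_1^2\cos^2\theta-2m_1=\Psi(v_0)=0 .$$

In the same way,

$$\int_0^{t_*}z=\mathcal L(v_0)+\frac2{1-v_0^2}-z_1(1+S)=\frac2{1-v_0^2}-\frac1{(1+v_0)^2}-J^2=J\big(2\sqrt{m_0}-J\big).$$

Since $M(0)+p_-q_-=\sqrt{m_0}\,(2\sqrt{m_0}-J)$, we get $\mathcal J=J$. □

*Proof of Theorem 2.2* By continuity, choose $C'>C$ with $\lambda<\Theta(C')$. Apply Proposition 3.1 to the profile of Lemma 3.1 for $C'$. For large $s$ this gives $\|r_n\|>C\sigma_n(f)$, with $n=O(s^{1/3})$.

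If $\lambda<2$, take instead

$$p=q=e^{-t/2},\qquad p_-=q_-=1,\qquad p_+=q_+=e^{-t_*/2}.$$

Then $z=q$, $\nu=0$ and $\mathcal J=1-e^{-t_*/2}$. So Proposition 3.1 applies when $t_*$ is large.

It remains to pass from $n$ to $n+1$. Adjoin an orthogonal copy of $\mathbb R^s$, with dictionary elements $e_1$ and $(e_i+\eta e_1)/\sqrt{1+\eta^2}$ for $2\le i\le s$. For small $\eta>0$ the isometry bound is preserved. Add a large multiple of $e_1$ to $f$. The first iteration selects the $s$ new elements and leaves the residual $f$, after which the original run follows. The best $(n+1)$-term error of the new target is at most $\sigma_n(f)$. Repeating this covers every larger $n$. □

## 4 The stopping rule of the OMMP in CS

Let $\Phi$ be a matrix with unit columns, and let $y=\Phi x+e$, where $x$ is $K$-sparse and $\|e\|_2\le b_2$. OMMP($s$) is Algorithm 1 applied to $y$ and the columns of $\Phi$. When it stops, it returns the least squares estimate $\hat x$ supported on $\Lambda_k$. The rule $\|r_k\|_2\le b_2$ was analyzed in [3, 10]. Our results show when that rule stops in time, and how much it must be relaxed otherwise.

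**Theorem 4.1** *Let $C\ge1$, $\lambda>\Theta(C)$ and $s\ge s_0(C,\lambda)$. Suppose that $\delta:=\delta_{(s+1)K}\le1-(\lambda/s^2)^{1/3}$. Then OMMP($s$) with the rule $\|r_k\|_2\le Cb_2$ stops within $K$ iterations, and*

$$\|x-\hat x\|_2\le\frac{(C+1)b_2}{\sqrt{1-\delta}}. \tag{4.1}$$

*In particular, $\Lambda_k$ contains the support of $x$ if every nonzero $|x_i|$ exceeds the right side of (4.1).*

*If instead $0<\lambda<\Theta(C)$, then for all large $s$ and all $K\ge c(C,\lambda)s^{1/3}$ there are $\Phi,x,e,b_2$ satisfying the same isometry bound for which the rule is not met within $K$ iterations.*

*Proof* The proof of Theorem 2.1 does not use density of the span. So it gives $\|r_K\|_2\le C\|y-\Phi x\|_2\le Cb_2$. At the stopping time $k\le K$, the vector $x-\hat x$ is $(s+1)K$-sparse and $\Phi(x-\hat x)=r_k-e$. The lower RIP bound gives (4.1).

For the last assertion, take the example of Theorem 2.2 with $n=K$ and $y=f$. Let $\Phi x$ be a best $K$-term approximation of $f$, and put $b_2=\sigma_K(f)$. □

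The isometry bound in Theorem 4.1 does not depend on $K$. It exceeds the bound $(1+K/s)^{-1/2}$ of [9, 10] once $K>(2+o(1))(\lambda s)^{1/3}$, at the cost of raising the order of the RIP from $sK+1$ to $(s+1)K$.
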